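# Near-Minimax Online Learning with Expert Advice and Budgets at Many Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent takes advice from $N$ experts for $T$ steps and must respect a cost budget on each interval of a given family. The intervals may have any lengths and may overlap in any way. For every such system of budgets, we determine the minimax regret up to a factor $O(\rho^{-2}\log T)$, where $\rho>0$ is a lower bound on the budget per step. We assume an oblivious opponent, full feedback, a known horizon, experts that respect the budgets, and an idle action of zero cost. The regret is governed by how far the budgets are from being additive. Our learner never exceeds a budget and never looks at a cost. For concave budgets, it is optimal among such learners up to a factor that depends only on $\rho$. A variant needs no idle action and no knowledge of the constraints. It has regret $O(\sqrt{T\log N})$ and violates, in expectation, $O(\sqrt{m\log N}\log T)$ of any $m$ non-overlapping constraints that all experts satisfy.

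## Introduction

Kveton *et al.* (2008) asked how to combine experts that satisfy finite-horizon constraints into a no-regret policy that also satisfies them. Their motivation was power management, where performance limits are enforced over periods of time. Their *lazy learner* stays with one expert for a whole segment of time. For non-overlapping constraints of span $\tau$, it violates nothing and has regret $O(\sqrt{\tau T\log N})$. At the other extreme, a single constraint over the whole horizon forces linear regret (Mannor & Tsitsiklis 2006).

These results leave a basic question open. Given the constraints that a designer has written down, how much reward must be given up to learn under them? The span of the constraints does not decide this. We show that some systems contain constraints of every span up to $T$ and still allow regret $O(\sqrt{T\log N})$ with no violations.

Our first contribution answers the question for every system of interval budgets, up to a factor $O(\log T)$. We assume an oblivious opponent, an idle action of zero cost, and budgets of at least a fixed $\rho>0$ per step. The answer is an explicit function of the budgets. For fixed $N$ and $\rho$, it gives a necessary and sufficient condition for sublinear regret.

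Our second contribution is the forecaster behind the upper bound. Existing forecasters switch between experts rarely. Ours also makes its switches in clusters, at all time scales at once, so that few constraints are affected. This remains useful when there is no idle action, a case whose importance Kveton *et al.* stressed.

We begin with the model, the main theorem, and earlier work. We then analyze the learner and prove the lower bounds. The last sections remove the idle action and work out the regret of common rate limits.

## Online optimization with interval budgets

There are $N\ge2$ experts and $T=2^K$ steps, where $K\ge1$. Logarithms are natural, and $H=\log N$. An *interval* is a set of consecutive steps, and $x(I)=\sum_{t\in I}x_t$.

A *budget system* is a family $\mathcal G$ of intervals with budgets $b_W\ge\rho|W|$, where $0<\rho\le1$. A sequence $x\in[0,1]^T$ is *feasible* if

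$$x(W)\le b_W\qquad\forall\,W\in\mathcal G. \tag{1}$$

The average-cost constraints of Kveton *et al.* are the case $|W|=\tau$ and $b_W=c_0\tau$. The learner knows $T$ and the budget system.

The opponent fixes rewards $r_t(n)\in[0,1]$ and costs $c_t(n)\in[0,1]$ in advance, so that each expert's cost sequence is feasible. At each step the learner follows an expert or *idles*. Idling has zero reward and zero cost, and plays the role of the arbitrating action of Kveton *et al.* The learner then observes the rewards and costs of all experts.

The *regret* is $\max_n\sum_t r_t(n)$ minus the learner's expected total reward. A learner is *safe* if its own cost sequence is feasible with probability one on every instance. Let $R^*$ be the minimax regret of safe learners. Let $R^*_{\rm blind}$ be the minimax regret of safe learners that never observe costs.

The *capacity* of an interval is

$$d(I)=\max\{x(I):x\text{ is feasible}\}.$$

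The constant sequence $\rho$ is feasible, so $\rho|I|\le d(I)\le|I|$. The *defect* of an interval $J$ is

$$w(J)=\max\{d(A)+d(B)-d(A\cup B)\}, \tag{2}$$

where $A,B\subseteq J$ are intervals, possibly empty, and $B$ starts right after $A$ ends. The defect measures how much budget can be spent either early or late, but not both.

For a nonnegative vector $a$, define

$$\|a\|_H=\max\Big\{\sum_j a_ju_j:\ 0\le u_j\le1,\ \sum_ju_j^2\le H\Big\}. \tag{3}$$

This quantity is monotone and subadditive. It is at most $\sqrt H\|a\|_2$, with equality for two experts. For a vector of $m$ ones, it equals $\psi(m)=\min\{m,\sqrt{mH}\}$.

Let $\mathcal P_k$ be the partition of the horizon into *segments* of length $2^k$. The difficulty of time scale $k$ is

$$\Lambda_0=\psi(T),\qquad \Lambda_k=\big\|(w(J))_{J\in\mathcal P_k}\big\|_H\quad(k=1,\dots,K). \tag{4}$$

**Theorem.** *For every budget system with $b_W\ge\rho|W|$, the minimax regret in the model above satisfies*

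$$\frac{\rho}{480}\max_{0\le k\le K}\Lambda_k\ \le\ R^*\ \le\ R^*_{\rm blind}\ \le\ \frac{135}{\rho}\sum_{k=0}^K\Lambda_k .$$

The upper bound is Proposition 4, and the lower bound is Proposition 6. For fixed $\rho$, they differ by a factor $O(\log T)$. They differ by a constant factor whenever the $\Lambda_k$ decay geometrically away from their peak.

### Existing work

Several papers restrict the benchmark on windows but judge the learner on its total cost. Liakopoulos *et al.* (2019) compete with actions that are feasible on all windows of one length. Blum and Shao (2020) bound the experts' excess cost on every interval. Braverman *et al.* (2025; 2026) compete with experts whose spending is nearly paced. In our problem, the learner must itself meet every budget.

Constraints on the learner's recent actions appear in Abdullah *et al.* (2026), who bound their cumulative violation. Hosseini, Abbasi-Yadkori, and Vakili (2026) enforce sliding windows of one length exactly in stochastic linear bandits. To our knowledge, no earlier result characterizes adversarial regret for a general family of intervals.

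The usual way to preserve the experts' constraints is to limit switching (Kalai & Vempala 2005; Geulen, Vöcking, & Winkler 2010; Altschuler & Talwar 2018). A price $a\ge1$ per switch leads to regret $O(\sqrt{aTH})$, and the price may vary over time (Jacobsen *et al.* 2026). With idling after each switch, this suffices for windows of one length. For general systems, the resulting bound can be too large by a power of $T$. We instead pay once for each segment that contains a switch.

We borrow several ideas.

- The lagged weights below are the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii 1989).
- Turning the variation of a path into profit is a theme of pathwise finance (Vovk 2011). Negative movement terms in regret bounds are familiar from optimistic learning (Syrgkanis *et al.* 2015).
- Our sampling rule is that of Kleinberg and Tardos (2002).
- The norm (3) is a form of the one that governs Rademacher sums (Montgomery-Smith 1990).
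- Proposition 6 repeats the spend-or-save dilemma (Mannor & Tsitsiklis 2006; Immorlica *et al.* 2022). It uses a reward-to-cost ratio without drift, as do Braverman *et al.* (2025).

## Online learning with interval budgets

We first choose a sequence of experts $e_1,\dots,e_T$, and later insert idle steps. An interval is *cut* if $e_t$ is not constant on it.

### Extrapolated weights

The exponential weights $p_t$ can swing so much that many intervals are cut. The forecaster in Figure 1 earns extra reward whenever this happens. It keeps $K$ lagged copies of $p_t$, and each copy moves only as much as it must to stay close to $p_t$. The further a copy is dragged, the more $p_t$ outperforms it. The forecaster collects this difference by extrapolating away from the copies.

> **Inputs:**
> - a learning rate $\eta>0$
> - weights $\varepsilon_1,\dots,\varepsilon_K\ge0$ that sum to one
> - for each copy $k$, a partition of time into intervals called *blocks*, with a width $\delta_I\in(0,1/2]$ for each block $I$
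> - independent uniform pairs $(n_i,y_i)\in\{1,\dots,N\}\times[0,1]$, $i=1,2,\dots$, drawn once
>
> **Algorithm at step $t$:**
> 1. Set $p_t(n)\propto\exp[\eta\sum_{t'<t}r_{t'}(n)]$.
> 2. For each $k$, let $I$ be the current block. If $t$ is its first step, set $z^k_t=p_t$. Otherwise, let $z_t^k(n)$ be the point of $[(1-\delta_I)p_t(n),(1+\delta_I)p_t(n)]$ nearest to $z^k_{t-1}(n)$.
> 3. Set $\bar z_t=\sum_k\varepsilon_kz_t^k$ and $q_t=(1+\|\bar z_t\|_1)\,p_t-\bar z_t$.
>
> **Output:** the expert $e_t=n_i$, where $i$ is the first index with $y_i<q_t(n_i)$.

*Figure 1: The extrapolating forecaster.*

Since $p_t/2\le\bar z_t\le3p_t/2$, the vector $q_t$ is a probability distribution, and $e_t$ has law $q_t$. All the vectors in Figure 1 are deterministic once the rewards are fixed. We measure the movement of copy $k$ by

$$V_k(I)=\sum_{t:\ t,\,t+1\in I}\|z^k_{t+1}-z^k_t\|_1,\qquad M_k=\sum_{\text{blocks }I\text{ of copy }k}\delta_IV_k(I).$$

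The next two propositions hold for runs of any length.

**Proposition 1.** *The regret of following $e_t$ at every step is at most*

$$\frac H\eta+\frac{\eta T}2-\frac1{2\eta}\sum_k\varepsilon_kM_k .$$

**Proof:** Let $Z_t=\sum_np_t(n)e^{\eta r_t(n)}$. Hoeffding's lemma gives $\log Z_t\le\eta\,p_t\cdot r_t+\eta^2/8$. Also, $\sum_t\log Z_t\ge\eta\max_n\sum_tr_t(n)-H$. So the regret of $p_t$ obeys the standard bound $H/\eta+\eta T/8$ (Cesa-Bianchi & Lugosi 2006).

Fix a copy $z=z^k$ and put $v_t^k=\|z_t\|_1p_t-z_t$. Consider the divergence

$$D(z,p)=\sum_n\Big(z(n)\log\frac{z(n)}{p(n)}-z(n)+p(n)\Big)\ge0 .$$

When the weights are updated,

$$D(z_t,p_{t+1})-D(z_t,p_t)=\sum_nz_t(n)\big(\log Z_t-\eta r_t(n)\big)\le\eta\,v^k_t\cdot r_t+\tfrac3{16}\eta^2 .$$

Next, the copy is updated. Inside a block of width $\delta$, each coordinate moves toward $p_{t+1}(n)$, and only through the region where $|z(n)/p_{t+1}(n)-1|\ge\delta$. In that region, the partial derivative $\log(z(n)/p_{t+1}(n))$ has magnitude at least $\delta/2$. Hence

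$$D(z_{t+1},p_{t+1})\le D(z_t,p_{t+1})-\tfrac\delta2\|z_{t+1}-z_t\|_1 .$$

At the start of a block, the divergence drops to zero. Summing over time gives

$$\sum_tv_t^k\cdot r_t\ge\frac{M_k}{2\eta}-\frac{3\eta T}{16}.$$

The claim follows because $q_t=p_t+\sum_k\varepsilon_kv_t^k$. ■

The same movement controls the probability of a cut.

**Proposition 2.** *Let $J$ be an interval that, for every copy, lies in one block or starts at the first step of a block. If $J$ lies in a block of copy $k$ of width $\delta$, then*

$$P(J\text{ is cut})\le22\,\delta+11\,V_k(J).$$

**Proof:** For a sequence of vectors $x_t$, let $x^+(n)$ and $x^-(n)$ be the maximum and minimum of $x_t(n)$ on $J$. Write $\operatorname{osc}(x)=\sum_n(x^+(n)-x^-(n))$.

First, consider the first index $i$ with $y_i<q^+(n_i)$. If also $y_i<q^-(n_i)$, then $e_t=n_i$ throughout $J$. Therefore

$$P(J\text{ is cut})\le\frac{\operatorname{osc}(q)}{\sum_nq^+(n)}\le\operatorname{osc}(q).$$

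Second, every copy $z$ satisfies $\operatorname{osc}(z)\le\frac32\operatorname{osc}(p)$. We check this for one coordinate and omit $n$.

- Suppose that $J$ starts a block. Then $z$ starts at $p$, and each update puts $z_t$ between $z_{t-1}$ and $p_t$. So $z$ stays in $[p^-,p^+]$.
- Suppose that $J$ lies in a block of width $\delta'$, and take $t<t'$ in $J$. Then $z_{t'}\le\max\{z_t,(1-\delta')p^+\}$ and $z_t\ge(1-\delta')p^-$. So $z_{t'}-z_t\le(1-\delta')(p^+-p^-)$. Symmetrically, $z_t-z_{t'}\le(1+\delta')(p^+-p^-)$.

Third, it follows that $\operatorname{osc}(\bar z)\le\frac32\operatorname{osc}(p)$. The scalar $1+\|\bar z_t\|_1$ is at most $5/2$ and varies on $J$ by at most $\operatorname{osc}(\bar z)$. Since $\sum_np^-(n)\le1$,

$$\operatorname{osc}(q)\le\tfrac52\operatorname{osc}(p)+2\operatorname{osc}(\bar z)\le\tfrac{11}2\operatorname{osc}(p).$$

Finally, copy $k$ satisfies $(1-\delta)p^+-(1+\delta)p^-\le z^+-z^-$ in every coordinate. Summing gives $(1-\delta)\operatorname{osc}(p)\le2\delta+V_k(J)$. Thus $\operatorname{osc}(p)\le4\delta+2V_k(J)$. ■

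### Switching costs at many time scales

Now suppose that every segment has a price, which is paid once if the segment is cut.

**Proposition 3.** *Let $a_J>0$ be prices for the segments in $\mathcal P_1,\dots,\mathcal P_K$, and let $\alpha_k=\|(a_J)_{J\in\mathcal P_k}\|_H$. The inputs in Figure 1 can be chosen so that*

$$\text{regret}+\sum_Ja_J\,P(J\text{ is cut})\le2\sqrt{TH}+55\sum_{k=1}^K\alpha_k .$$

**Proof:** If $|\mathcal P_k|\le H$, set $\lambda_k=0$ and $u_J=1$ for all $J\in\mathcal P_k$. Otherwise, set $u_J=\min\{1,a_J/\lambda_k\}$, where $\lambda_k>0$ is chosen by continuity so that $\sum_{J\in\mathcal P_k}u_J^2=H$. In both cases,

$$\lambda_kH\le\sum_{J\in\mathcal P_k}a_Ju_J\le\alpha_k. \tag{5}$$

Copy $k$ uses the blocks $\mathcal P_k$ and the widths $\delta_J=u_J/2$. With $\lambda=\sum_k\lambda_k$, set

$$\varepsilon_k=\lambda_k/\lambda,\qquad\eta=\min\{\sqrt{H/T},\,1/(44\lambda)\}.$$

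If $\lambda=0$, use any weights and $\eta=\sqrt{H/T}$.

The partitions are nested, so Proposition 2 applies to every segment. For $J\in\mathcal P_k$,

$$a_JP(J\text{ is cut})\le11\,a_Ju_J+22\,\lambda_k\delta_JV_k(J).$$

This is trivial if $u_J=1$. Otherwise, it follows from Proposition 2 and $a_J=2\lambda_k\delta_J$. So the expected total price is at most $11\sum_k\alpha_k+22\sum_k\lambda_kM_k$.

Since $\varepsilon_k/(2\eta)\ge22\lambda_k$, the negative term in Proposition 1 cancels the second sum. By (5), the other terms in Proposition 1 total at most $\frac32\sqrt{TH}+44\sum_k\alpha_k$. ■

### Arbitration

One pause in each cut segment is enough to satisfy all budgets. For a segment $J\in\mathcal P_k$ with $k\ge1$, put

$$h(J)=\lfloor2w(J)/\rho\rfloor+1 .$$

Let $t_J$ be the first step in the right half of $J$ such that $[\min J,t_J]$ is cut. This step exists exactly when $J$ is cut, and the learner recognizes it before acting. The learner idles for $h(J)$ steps starting at $t_J$, or until $J$ ends. At steps not covered by any pause, it follows $e_t$.

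**Proposition 4.** *With the prices $a_J=h(J)$, this learner is safe, observes no costs, and has regret at most $\frac{135}\rho\sum_{k=0}^K\Lambda_k$.*

**Proof:** Let $x$ be the learner's cost sequence, and let $x|_I$ be $x$ set to zero outside $I$. Lowering entries preserves feasibility. So $x|_I$ is feasible whenever $I$ is not cut, because it is dominated by one expert's costs.

We prove by induction on the length that $x|_J$ is feasible for every segment $J$. Single steps are never cut, and only cut segments need an argument. Write $J=A\cup G\cup B$, where $G$ is the pause of $J$, $A$ precedes it, and $B$ follows it.

Either $A$ is the left half of $J$, or $A$ is not cut. The set $B$ lies in the right half. Hence $x|_A$ and $x|_B$ are feasible. This settles every constraint that meets at most one of $A$ and $B$.

Suppose that $W\in\mathcal G$ meets both. Then $G\subseteq W$ and $|G|=h(J)$, so $d(G)\ge2w(J)$. Applying (2) twice,

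$$
\begin{aligned}
x(W\cap J)&\le d(W\cap A)+d(W\cap B)\\
&\le d(W\cap J)+2w(J)-d(G)\\
&\le b_W .
\end{aligned}
$$

This completes the induction. The whole horizon is a segment, so the learner is safe.

Each idle step loses at most one unit of reward. Therefore the regret is bounded by Proposition 3, with

$$\alpha_k\le2\Lambda_k/\rho+\sqrt{TH/2^k}.$$

The total is at most $135\sqrt{TH}+(110/\rho)\sum_{k\ge1}\Lambda_k$. This proves the claim if $H\le T$. Otherwise, $\Lambda_0=T$ and the claim is trivial. ■

The learner ignores costs, so it is simultaneously safe for any number of cost types that obey the same budget system. Once its inputs are computed, it takes $O(N\log T)$ expected operations per step.

## Lower bounds

Both lower bounds use the following property of the best of $N$ random experts.

**Proposition 5.** *Let $g_i(n)$ be finitely many independent centered Gaussians with variances $\pi_i>0$, where $\sum_i\pi_i\le1$ and $n=1,\dots,N$. There is a random expert $n^*$ such that, for every nonempty index set $S$,*

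$$\mathrm E\Big[\operatorname{sign}\sum_{i\in S}g_i(n^*)\Big]\ge\frac1{30}\min\Big\{1,\sqrt{\pi(S)H}\Big\}.$$

**Proof:** By adding an index, we may assume that $\sum_i\pi_i=1$. Let $n^*$ maximize $\sum_ig_i(n)$, let $Y$ be the maximum, and write $\pi=\pi(S)$.

Given all $N$ totals, the sum over $S$ is Gaussian with mean $\pi Y$ and variance $\pi(1-\pi)$. Let $\zeta$ be an independent standard Gaussian, with distribution function $\Phi$. By the symmetry of $\zeta$, the expected sign equals $\mathrm E\big[\Delta\big(|\zeta|\sqrt{(1-\pi)/\pi}\big)\big]$, where

$$\Delta(x)=P(Y>x)-P(Y<-x)=1-\Phi(x)^N-\Phi(-x)^N .$$

This is the probability that some but not all of $N$ standard Gaussians exceed $x$. In particular, it is nonnegative.

For $x\ge0$, a shift of the mean and the Cauchy–Schwarz inequality give

$$\tfrac12=\mathrm E\big[\mathbf 1_{[\zeta>x]}e^{x\zeta-x^2/2}\big]\le\big(\Phi(-x)e^{x^2}\big)^{1/2}.$$

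So $\Phi(-x)\ge1/(4N)$ for $0\le x\le\sqrt H$. For such $x$,

$$\Delta(x)\ge\tfrac12\Big(1-\big(1-\tfrac1{4N}\big)^{N-1}\Big)\ge\tfrac12(1-e^{-1/8})\ge\tfrac1{18}.$$

The claim follows from $P(|\zeta|\le\sqrt{\pi H})\ge\frac23\min\{1,\sqrt{\pi H}\}$. ■

Take $\pi_j=u_j^2/H$ and optimize over the positive vectors $u$ allowed in (3). For independent fair signs $X_j(n)$ and any $a\ge0$, we obtain

$$\mathrm E\max_n\sum_ja_jX_j(n)\ge\tfrac1{30}\|a\|_H. \tag{6}$$

### General budgets

**Proposition 6.** *For every $k=0,\dots,K$, every safe learner has worst-case regret at least $\rho\Lambda_k/480$. This holds even if the learner knows all costs in advance and satisfies each budget only in expectation over its own randomness.*

**Proof:** For $k=0$, use zero costs and independent fair rewards in $\{0,1\}$. By (6), the regret is at least $\Lambda_0/60$.

Let $k\ge1$ and $\kappa=\lceil2/\rho\rceil+1\le4/\rho$. Group the segments of $\mathcal P_k$ by their position modulo $\kappa$. By subadditivity, some group $\mathcal S$ satisfies

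$$\|(w(J))_{J\in\mathcal S}\|_H\ge\rho\Lambda_k/4 .$$

Feasible sequences supported on different segments of $\mathcal S$ have a feasible sum. Indeed, a constraint that meets $j\ge2$ of these segments has a budget of at least $\rho(j-1)(\kappa-1)2^k\ge j2^k$.

For each $J\in\mathcal S$, let $A_J$ and $B_J$ attain the maximum in (2), and let $I_J=A_J\cup B_J$. We construct an *early* and a *late* sequence supported on $I_J$.

The early sequence $x$ is built from left to right, giving each step the largest cost that preserves feasibility. Every prefix $Q$ of $I_J$ then has $x(Q)=d(Q)$. To see this by induction, let $t$ be the last step of $Q$.

- If $x_t=1$, then $d(Q)\le d(Q\setminus\{t\})+1=x(Q)$.
- Otherwise, some constraint $W\ni t$ has $x(W\cap Q)=b_W$. The set $Q\setminus W$ is a shorter prefix, so $d(Q)\le d(Q\setminus W)+b_W=x(Q)$.

The late sequence is built in the same way from right to left. Both sequences spend $d(I_J)$ in total. On $B_J$, the late one spends $d(B_J)$ and the early one spends $d(B_J)-w(J)$.

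Draw independent fair signs $X_J(n)$ and $\sigma_J$. Expert $n$ uses the late sequence on $I_J$ if $X_J(n)=1$, and the early one otherwise. Its reward is $c_t(n)/2$ on $A_J$ and $(1+\sigma_J)c_t(n)/2$ on $B_J$. All other rewards and costs are zero. Its reward on $I_J$ is therefore

$$\frac{d(I_J)}2+\frac{\sigma_J}2\Big(d(B_J)-\frac{w(J)}2\Big)+\frac{w(J)}4\sigma_JX_J(n).$$

The middle term has mean zero and is the same for all experts. The products $\sigma_JX_J(n)$ are independent fair signs. By (6), the best expert earns at least $\sum_Jd(I_J)/2+\rho\Lambda_k/480$ in expectation.

On a fixed instance, let $\bar x$ be the learner's expected cost sequence. It is feasible, so the learner's expected reward on $I_J$ is at most

$$\tfrac12\bar x(A_J)+\tfrac12(1+\sigma_J)\big(d(I_J)-\bar x(A_J)\big).$$

The value $\bar x(A_J)$ does not depend on $\sigma_J$. Averaging over the signs gives $d(I_J)/2$. Hence some fixed instance has the claimed regret. ■

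This completes the proof of the theorem. For fixed $\rho$, it also shows that knowing every cost in advance improves on never seeing a cost by at most a factor $O(\log T)$.

### Concave budgets

The sum over scales in Proposition 4 cannot be replaced by a maximum. For concave budgets, an opponent can exploit all scales at once against a learner that does not see costs.

**Proposition 7.** *Let $F(0)=0$, and let the increments of $F$ be nonincreasing and lie in $[\rho,1]$. Give every interval $W$ the budget $F(|W|)$. Then the segments of $\mathcal P_k$ have defect $w_k=2F(2^{k-1})-F(2^k)$ for $k\ge1$. Moreover, for an absolute constant $c>0$,*

$$R^*_{\rm blind}\ge c\rho^2\sum_{k=0}^K\Lambda_k .$$

**Proof:** Placing the increments of $F$ on an interval $I$ shows that $d(I)=F(|I|)$. By concavity, $F(u)+F(v)-F(u+v)$ is nondecreasing in $u$ and $v$. For a fixed even sum $u+v$, it is largest at $u=v$. This gives the formula for $w_k$ and shows that $w_k$ is nondecreasing.

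Put $\mu_2=w_2$, and $\mu_k=w_k-w_{k-1}$ for $k>2$. Below, sums over $k$ run over $2\le k\le K-1$. Since $\Lambda_k=w_k\psi(T/2^k)$ and $\psi(m/2)\le\psi(m)/\sqrt2$,

$$\sum_k\Lambda_k\le4\sum_k\mu_k\psi(T/2^k). \tag{7}$$

Let $\beta=2(F(T)-F(T/2))/T\in[\rho,1]$ and $f(\ell)=F(\ell)-\beta\ell$. The function $f$ is nonnegative and nondecreasing for $\ell\le T/2$. It satisfies $f(T/2)=w_K$ and $w_k=2f(2^{k-1})-f(2^k)$. Telescoping gives, for $0\le j\le K-1$,

$$\sum_{k\le j}\mu_k\le f(2^j),\qquad\sum_{k>j}\frac{\mu_k}{2^k}\le\sum_{k>j}\frac{w_k}{2^k}\le\frac{f(2^j)}{2^j}. \tag{8}$$

*The instance.* We use only the first half of the horizon and the segments inside it. Later rewards and costs are zero. Draw independent centered Gaussians $g_t(n)$ of variance $2/T$. Let $X_J(n)$ be the sign of their sum over the middle half of $J$. Let $J^-$ and $J^+$ be the first and last quarters of $J$. Define

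$$c_t(n)=\beta+\frac\rho3\sum_k\sum_{J\in\mathcal P_k}\frac{\mu_k}{2^k}X_J(n)\big(\mathbf 1_{[t\in J^+]}-\mathbf 1_{[t\in J^-]}\big),$$

$$r_t(n)=\beta+\frac\rho3\sum_k\sum_{J\in\mathcal P_k}\frac{\mu_k}{2^k}X_J(n)\mathbf 1_{[t\in J^+]}.$$

By (8) with $j=0$, both differ from $\beta$ by at most $\rho(1-\beta)/3$. So they lie in $[0,1]$.

*The experts are feasible.* Since $F$ is nondecreasing, it suffices to consider an interval $W$ in the first half. Let its length be $\ell$, with $2^j\le\ell<2^{j+1}$. Segments contained in $W$ contribute zero to its cost, and at most two segments of each scale meet it partially. So scale $k$ contributes at most $(\rho/3)\mu_k\min\{1/2,\ell/2^k\}$. By (8), the cost on $W$ is at most

$$\beta\ell+\tfrac\rho3\cdot\tfrac52f(2^j)\le F(\ell).$$

*The learner's reward.* The construction gives

$$r_t(n)=\mathrm E[c_t(n)\mid g_1,\dots,g_{t-1}].$$

The action of a blind learner at step $t$ depends only on $g_1,\dots,g_{t-1}$ and its own randomness. Its expected total reward therefore equals its expected total cost. This is at most $F(T/2)=\beta T/2+w_K$.

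*The best expert's reward.* Expert $n$ earns $\beta T/2+(\rho/12)\sum_k\sum_{J\in\mathcal P_k}\mu_kX_J(n)$. Scale $k$ has $T/2^{k+1}$ segments, and each middle half has total variance $2^k/T$. Proposition 5 and (7) give

$$R^*_{\rm blind}\ge\frac\rho{720}\sum_k\mu_k\psi(T/2^k)-w_K\ge\frac\rho{2880}\sum_{k=2}^{K-1}\Lambda_k-w_K .$$

Finally, $w_K\le2\Lambda_K$. By Proposition 6, each of $\Lambda_0$, $\Lambda_1$, and $\Lambda_K$ is at most $480R^*_{\rm blind}/\rho$. Rearranging proves the claim. ■

The same lower bound applies to learners that observe costs, if the number of cost types is unrestricted. Use one type for each possible outcome of the signs $X_J(n)$. The costs are then deterministic and reveal nothing, but the learner must respect the type that matches the realized signs.

## Learning without arbitration

We now remove the idle action and count violated constraints, as Kveton *et al.* do. A constraint on an interval $W$ may be any condition on the actions taken during $W$. If all experts satisfy it, the learner can violate it only when $W$ is cut.

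The extra reward in Proposition 1 is no longer needed to pay for pauses. We use it to pay for a smaller learning rate.

**Proposition 8.** *Let $H\le T$ and let the opponent be oblivious. There is a learner that knows only $N$ and $T$, never idles, and has regret at most $\frac32\sqrt{TH}$. Let $\mathcal G$ be any family of interval constraints that all experts satisfy, with each step in at most $s$ of them. The expected number of constraints that this learner violates is*

$$O\big(\sqrt{s|\mathcal G|H}\,\log T\big).$$

**Proof:** Run the forecaster afresh in epochs $i=0,1,\dots$, with $\eta_i=2^{-i}\sqrt{H/T}$. Copy $k$ has weight $1/K$ and a single block of width $\delta_k=2^{-k}$. An epoch is completed after the first step at which $\sum_kM_k\ge4KH$. The epochs depend only on the rewards.

Let $T_i$ be the length of epoch $i$. By Proposition 1, a completed epoch has regret at most $-H/\eta_i+\eta_0T_i/2$. The last epoch has regret at most $H/\eta_i+\eta_0T_i/2$. Since $1/\eta_i$ doubles each time, the total is at most $H/\eta_0+\eta_0T/2=\frac32\sqrt{TH}$.

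Within epoch $i$ we have $p_{t+1}\ge e^{-\eta_i}p_t$, so $\|p_{t+1}-p_t\|_1\le2\eta_i$. By the second step in the proof of Proposition 2, each copy moves by at most $3\eta_i$ per step. Hence $\sum_kM_k$ grows by at most $3\eta_i\le3$ per step, and it never exceeds $4KH+3\le9KH$.

Completing epoch $i$ requires $3\eta_iT\ge4KH$, which implies $2^i<\sqrt T$. So there are at most $K$ changes of epoch and at most $2K$ epochs.

Consider $m\ge1$ disjoint intervals. At most $K$ of them meet more than one epoch. Applying Proposition 2 to the others shows that, for every $k$, the expected number of cut intervals is at most

$$K+22m\delta_k+198K^2H/\delta_k .$$

If $K\sqrt{H/m}\ge1/2$, then $m\le2K\sqrt{mH}$. Otherwise, $K\sqrt{H/m}$ lies between $2^{-K}$ and $1/2$, and we choose $\delta_k$ within a factor of two of it. In both cases, the expected number of cut intervals is $O(K\sqrt{mH})$.

Greedy coloring splits $\mathcal G$ into $s$ families of disjoint intervals. The claim follows from the Cauchy–Schwarz inequality. ■

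At this level of regret, the bound of Kveton *et al.* allows a linear number of violations, and counting the switches of a low-switching forecaster gives $O(s\sqrt{TH})$. For disjoint or sliding windows of length $\tau$, Proposition 8 improves the latter by a factor of order $\sqrt\tau/\log T$.

Little more is possible for disjoint windows. Let windows of length $\tau\ge2$ tile the horizon, with budgets $c_0\tau$ for a fixed $c_0\in(0,1)$. Each has defect $\min\{c_0,1-c_0\}\tau$. Apply the construction of Proposition 6 in every window. A violation adds at most $\tau$ to the bound on the learner's reward. So the worst-case regret $R$ and the worst-case expected number of violations $\nu$ of any learner satisfy

$$R+\tau\nu\ge\frac{\min\{c_0,1-c_0\}}{120}\,\tau\,\psi(T/\tau).$$

For $\tau H\le T$, this reveals a threshold. With fewer than a small constant times $\sqrt{|\mathcal G|H}$ violations, the lazy learner's regret $\sqrt{\tau TH}$ is optimal up to a constant. With $O(\log T)$ times that many, the regret falls to the unconstrained rate $\sqrt{TH}$.

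## Rate limits

We now evaluate the theorem for common budget systems. Throughout, $H\le T$, and the constants depend on the fixed parameters $\rho,\gamma\in(0,1)$.

| Budget system | Order of $R^*$ |
|---|---|
| One budget $\rho T$ on the whole horizon | $T$ |
| Budget $\rho\tau$ on windows of length $2\le\tau\le\min\{T,T/H\}$, with any stride up to $\tau$ | $\sqrt{\tau TH}$ |
| Token bucket $F(\ell)=\min\{\ell,\rho\ell+b\}$, with $1\le b=o(T/H)$ | $\sqrt{bTH}$ |
| $F(\ell)=\rho\ell+(1-\rho)\ell^\gamma$, with $\gamma<1/2$ | $\sqrt{TH}$ |
| $F(\ell)=\rho\ell+(1-\rho)\ell^\gamma$, with $\gamma>1/2$ | $T^\gamma H^{1-\gamma}$ |

In the first row, the horizon has defect $\min\{\rho,1-\rho\}T$.

In the second row, $w(J)\le\min\{|J|,\tau\}$, because erasing the last $\tau$ costs of $A$ separates it from $B$. A segment that contains a window has defect $\Omega(\tau)$.

In the third row, $w_k\le\min\{2^k,b\}$, and $w_k=b$ once $2^{k-1}\ge b/(1-\rho)$.

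In the last two rows, $w_k=(1-\rho)(2^{1-\gamma}-1)2^{\gamma k}$. Up to constants, the terms $\Lambda_k$ decay geometrically away from $k=0$ if $\gamma<1/2$, and away from $2^k\approx T/H$ if $\gamma>1/2$.

These last two systems constrain every interval, including the whole horizon. Pausing for $O(T^\gamma)$ steps after each switch of a low-switching forecaster gives only $O(\sqrt{T^{1+\gamma}H})$. The true rate is smaller, and a burst allowance with exponent below $1/2$ costs only a constant factor over unconstrained learning. At $\gamma=1/2$, Propositions 4 and 7 give $R^*_{\rm blind}=\Theta(\sqrt{TH}\log(2T/H))$.

Finally, let $w_{\max}$ be the defect of the whole horizon in any budget system. Then $\Lambda_k\le\min\{2^k,w_{\max}\}\sqrt{TH/2^k}$ for $k\ge1$, and $\Lambda_K\ge w_{\max}/2$. Thus

$$\frac{\rho\,w_{\max}}{960}\le R^*=O\Big(\rho^{-1}\sqrt{(1+w_{\max})TH}\Big).$$

For fixed $N$ and $\rho$, a sequence of budget systems admits safe learning with sublinear regret if and only if $w_{\max}=o(T)$.

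## Conclusions

With feasible experts, an idle action, and a fixed positive budget per step, the defects of a budget system determine its minimax regret against an oblivious opponent up to a logarithmic factor. The learner that attains the upper bound clusters its switches and pauses once in each cut segment. For concave budgets, it is optimal up to a constant factor among learners that do not observe costs.

The logarithmic gap remains open for a single observed cost. The simplest unresolved case is $F(\ell)=\rho\ell+(1-\rho)\sqrt\ell$, where the regret for two experts lies between the orders $\sqrt T$ and $\sqrt T\log T$. We have also not optimized the dependence on $\rho$, and we have not treated bandit feedback or adaptive opponents.

## References

Abdullah, M.; Iosifidis, G.; Elayoubi, S. E.; and Chahed, T. 2026. Constrained online convex optimization with memory and predictions. arXiv:2603.21375.

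Altschuler, J., and Talwar, K. 2018. Online learning over a finite action set with limited switching. In *Conference on Learning Theory*.

Blum, A., and Shao, H. 2020. Online learning with primary and secondary losses. In *Advances in Neural Information Processing Systems 33*.

Braverman, M.; Liu, J.; Mao, J.; Schneider, J.; and Xue, E. 2025. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

Braverman, M.; Liu, J.; Mao, J.; Schneider, J.; and Xue, E. 2026. Optimally pacing budget spending and learning. arXiv:2610.11074.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*.

Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.

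Immorlica, N.; Sankararaman, K.; Schapire, R.; and Slivkins, A. 2022. Adversarial bandits with knapsacks. *Journal of the ACM* 69(6).

Jacobsen, A.; Esposito, E.; Qiu, H.; and Zhang, M. 2026. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740.

Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Kleinberg, J., and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM* 49(5).

Krasnosel'skii, M., and Pokrovskii, A. 1989. *Systems with Hysteresis*. Springer.

Kveton, B.; Yu, J. Y.; Theocharous, G.; and Mannor, S. 2008. Online learning with expert advice and finite-horizon constraints. In *AAAI Conference on Artificial Intelligence*.

Liakopoulos, N.; Destounis, A.; Paschos, G.; Spyropoulos, T.; and Mertikopoulos, P. 2019. Cautious regret minimization: Online optimization with long-term budget constraints. In *International Conference on Machine Learning*.

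Mannor, S., and Tsitsiklis, J. 2006. Online learning with constraints. In *Conference on Learning Theory*.

Montgomery-Smith, S. 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109(2).

Syrgkanis, V.; Agarwal, A.; Luo, H.; and Schapire, R. 2015. Fast convergence of regularized learning in games. In *Advances in Neural Information Processing Systems 28*.

Vovk, V. 2011. Rough paths in idealized financial markets. *Lithuanian Mathematical Journal* 51(2).
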